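\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Pro}[Th]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}

\title[A short proof for least squares madogram estimation]{A short proof of the limit point theorem for least squares madogram estimation of max-mixture processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Max-mixture process, madogram, non-linear least squares, consistency}

\begin{document}

\begin{abstract}
We give a short proof of a theorem of Ahmed, Maume-Deschamps, Ribereau and Vial on max-mixture spatial processes. The theorem assumes i.i.d.\ replications, finitely many lags, a compact parameter set and an $F$-madogram which is continuous in the parameter. It states that, almost surely, every limit point of the least squares estimators has the true $F$-madogram at these lags. Our proof factors a difference of two squares and takes one limit. Its only probabilistic input is the convergence of the empirical $F$-madogram, so it also covers stationary ergodic replications and empirical margins.
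\end{abstract}

\maketitle

\section{Introduction}

Extreme rainfall may be asymptotically dependent at nearby sites and asymptotically independent at distant ones. The max-mixture processes of \cite{WT} describe both behaviors in one model, and they are commonly fitted by composite likelihood (see \cite{BGT,WT}).

In \cite{AMRV}, Ahmed, Maume-Deschamps, Ribereau and Vial fit them instead by least squares on the $F$-madogram at finitely many lags. Their main result, \cite[Theorem 4.1]{AMRV}, concerns i.i.d.\ replications and a madogram which is continuous on a compact parameter set. It says that the limit points of the estimators reproduce the true madogram at the chosen lags. The proof follows \cite{ABC}, in the tradition of \cite{Jen}. It introduces regression errors, applies the law of large numbers to these errors and to their squares, and compares the limits of the criterion at the estimators and at the true parameter. In \cite{AMR}, the same scheme is applied to the $F^\lambda$-madogram. Related consistency theorems are given in \cite{LLC} for variograms and in \cite{EKS} for tail dependence functions.

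We prove the theorem of \cite{AMRV}, with no additional assumption, by the single formula \eqref{key} below. Both ideas in it are classical. Arguing on a limit point is the approach of \cite{Jen,AMRV}. Subtracting the value of the criterion at the true parameter is the starting point of \cite[Lemma 1]{Wu} and of the ``basic inequality'' of \cite{vdG}. Our observation is that, on a finite set of lags, this difference can be passed to the limit as it stands, so that nothing has to be bounded.

Section \ref{tools} contains the definitions and Section \ref{emp} deals with the empirical $F$-madogram. In Section \ref{inference}, we prove the theorem, compare the proof with the earlier ones, and apply it to dependent replications and empirical margins. Section \ref{concl} concludes.

\section{Tools used in the proof}\label{tools}

Spatial processes are indexed by a set $\mathbb S$ of sites and are stationary and isotropic. We write $F(x)=e^{-1/x}$, $x>0$, for the unit Fr\'echet distribution function.

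\subsection{Max-mixture model}
A process $X$ with margins $F$ is \textbf{simple max-stable} if, for every $n$, the pointwise maximum of $n$ independent copies of $X$ has the law of $nX$. Take two independent such processes $X$ and $X'$, and let $W=-1/\log(1-e^{-1/X'})$ be the inverse max-stable process built on $X'$. For $a\in[0,1]$, the \textbf{max-mixture process} of \cite{WT} is
\[
Z(s)=\max\{aX(s),(1-a)W(s)\},\qquad s\in\mathbb S.
\]
Its margins are again $F$. A vector $\psi\in\Psi\subset\R^d$ collects $a$ and the parameters of $X$ and $X'$. The true value is denoted by $\psi_0\in\Psi$.

\subsection{Dependence measure}
The \textbf{$F$-madogram} of \cite{CNP} at lag $h$ is
\begin{equation}\label{mado}
\nu^F(h,\psi)=\tfrac12\,\E_\psi\big|F(Z(s))-F(Z(s+h))\big|.
\end{equation}
A closed form is computed in \cite[Proposition 3.1]{AMRV}. We need only the definition.

\section{Empirical $F$-madogram for max-mixture processes}\label{emp}

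Let $Z^1,Z^2,\ldots$ be copies of $Z$ with parameter $\psi_0$, and let $\cH$ be a finite set of lags. For each $h\in\cH$, fix a pair of sites $(s,s+h)$ and put
\begin{equation}\label{data}
Y_{h,k}=\tfrac12\big|F(Z^k(s))-F(Z^k(s+h))\big|,\qquad
\widehat\nu_N(h)=\frac1N\sum_{k=1}^N Y_{h,k}.
\end{equation}
The variable $Y_{h,k}$ lies in $[0,\frac12]$ and, by \eqref{mado}, has mean $\nu^F(h,\psi_0)$. The strong law of large numbers states that averages of i.i.d.\ integrable variables converge almost surely to their mean. Hence, if the vectors $(Y_{h,k})_{h\in\cH}$, $k\ge1$, are i.i.d., then with probability one
\begin{equation}\label{lln}
\widehat\nu_N(h)\longrightarrow\nu^F(h,\psi_0)\quad\text{for all }h\in\cH.
\end{equation}

\begin{remark}
Only the bounded case of the strong law is used, and Cantelli's fourth moment argument proves it (see \cite[Section 6]{Bil}). The variables $\xi_k=Y_{h,k}-\nu^F(h,\psi_0)$ are independent, centered and bounded by $1$, so
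\[
\E(\xi_1+\dots+\xi_N)^4\le N+3N(N-1)\le 3N^2.
\]
Thus the series $\sum_N(\widehat\nu_N(h)-\nu^F(h,\psi_0))^4$ has finite mean, and its terms tend to $0$ almost surely.
\end{remark}

\section{Model inference}\label{inference}

\subsection{Limit points of the least squares estimators}
As in \cite{AMRV}, a \textbf{least squares estimator} $\widehat\psi_N$ is any minimizer over $\Psi$ of
\begin{equation}\label{crit}
\cL_N(\psi)=\sum_{h\in\cH}\frac1N\sum_{k=1}^N\big(Y_{h,k}-\nu^F(h,\psi)\big)^2.
\end{equation}

\begin{Th}[{\cite[Theorem 4.1]{AMRV}}]\label{main}
Let $\Psi\subset\R^d$ be compact, let $\nu^F(h,\cdot)$ be continuous on $\Psi$ for each $h\in\cH$, and let the vectors $(Y_{h,k})_{h\in\cH}$, $k\ge1$, be i.i.d. Then, almost surely, every limit point $\psi^*$ of every sequence $(\widehat\psi_N)_{N\ge1}$ of least squares estimators satisfies
\[
\nu^F(h,\psi^*)=\nu^F(h,\psi_0)\quad\text{for all }h\in\cH.
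\]
\end{Th}

\begin{remark}
If $\psi\mapsto(\nu^F(h,\psi))_{h\in\cH}$ is injective, then $\psi_0$ is the only limit point of a sequence in a compact set. Hence $\widehat\psi_N\to\psi_0$ almost surely, as noted in \cite{AMRV}.
\end{remark}

\begin{proof}[Proof of Theorem \ref{main}]
Fix an outcome for which \eqref{lln} holds, and a subsequence along which $\widehat\psi_N\to\psi^*$. Write $u_N(h)=\nu^F(h,\widehat\psi_N)$ and $v(h)=\nu^F(h,\psi_0)$. Since $(y-u)^2-(y-v)^2=(u-v)(u+v-2y)$, we have along this subsequence
\begin{equation}\label{key}
\begin{split}
0\ \ge\ \cL_N(\widehat\psi_N)-\cL_N(\psi_0)
&=\sum_{h\in\cH}\big(u_N(h)-v(h)\big)\big(u_N(h)+v(h)-2\widehat\nu_N(h)\big)\\
&\longrightarrow\sum_{h\in\cH}\big(\nu^F(h,\psi^*)-v(h)\big)^2,
\end{split}
\end{equation}
because $u_N(h)\to\nu^F(h,\psi^*)$ by continuity and $\widehat\nu_N(h)\to v(h)$ by \eqref{lln}. So every square in the last sum is zero.
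\end{proof}

The event \eqref{lln} does not involve the estimators. One null set therefore serves for all choices of minimizers, measurable or not, and for all limit points. Compactness only ensures that minimizers and limit points exist and belong to $\Psi$.

\subsection{Comparison with earlier proofs}\label{compare}
We know three other routes to Theorem \ref{main}. Each needs \eqref{lln}, the continuity of $\nu^F$ and the inequality $\cL_N(\widehat\psi_N)\le\cL_N(\psi_0)$, which are used once each in \eqref{key}. Each also has further steps.

\begin{itemize}
\item In \cite{AMRV}, the criterion is expanded into three terms by means of the errors $Y_{h,k}-v(h)$. Their variances and a second law of large numbers, for their squares, are needed to find the limits of $\cL_N(\widehat\psi_N)$ and $\cL_N(\psi_0)$ separately. In \eqref{key}, the squares of the data cancel for each $N$, and the convergence of $\cL_N$ is never needed.

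\item In proofs based on \cite[Lemma 1]{Wu}, such as that of \cite[Theorem 3.1]{FGS}, the difference $\cL_N(\psi)-\cL_N(\psi_0)$ is split into a quadratic term and a noise term. The noise term is bounded uniformly over $\Psi$, and the quadratic term is bounded below away from the target. These two estimates allow general designs. For a fixed finite $\cH$, formula \eqref{key} replaces both.

\item The closest route uses the Euclidean structure of $\R^{\cH}$. The sum on the first line of \eqref{key} is rewritten as
\[
\|u_N-v\|^2-2\langle u_N-v,\widehat\nu_N-v\rangle
\quad\text{or}\quad
\|\widehat\nu_N-u_N\|^2-\|\widehat\nu_N-v\|^2 .
\]
The first form gives the basic inequality of \cite{vdG}, to which one applies the Cauchy--Schwarz inequality. To the second one applies the triangle inequality, as in the minimum distance method of \cite{Wol}. Either way $\|u_N-v\|\le2\|\widehat\nu_N-v\|$, and one must still pass to the limit along the subsequence. Our proof omits the norm estimate. The saving here is one step; that step gives an error bound, but Theorem \ref{main} does not require it.
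\end{itemize}

\subsection{Dependent replications and empirical margins}
In \cite{AMRV}, $\alpha$-mixing replications are mentioned, and the rainfall data are transformed by empirical distribution functions. Theorem \ref{main} covers neither situation, but its proof covers both, since stationary $\alpha$-mixing sequences are ergodic. For i.i.d.\ data, empirical margins are treated for related madograms in \cite{NGCD} and \cite{AMR}.

Let $T$ be the finite set of sites used in \eqref{data}. For $t\in T$, put
\[
\widehat F_{N,t}(x)=\frac1N\sum_{k=1}^N\mathbf 1_{\{Z^k(t)\le x\}}.
\]

\begin{Pro}\label{ergodic}
Let $\Psi$ be compact, let $\nu^F(h,\cdot)$ be continuous for each $h\in\cH$, and let the sequence of vectors $(Z^k(t))_{t\in T}$, $k\ge1$, be stationary and ergodic. Then the conclusion of Theorem \ref{main} holds. It also holds if each $F(Z^k(t))$ is replaced by $\widehat F_{N,t}(Z^k(t))$ in \eqref{data}, and hence in \eqref{crit}.
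\end{Pro}

\begin{proof}
The equality in \eqref{key} is valid for any real numbers $Y_{h,k}$, even if they depend on $N$. So it is enough to check \eqref{lln}. Birkhoff's theorem (see \cite[Sections 24 and 36]{Bil}) states that the averages of an integrable function of a stationary ergodic sequence converge almost surely to its mean. This gives \eqref{lln} for the original $Y_{h,k}$.

For empirical margins, we use the Glivenko--Cantelli argument. Let
\[
\delta_N=\max_{t\in T}\,\sup_{x>0}\big|\widehat F_{N,t}(x)-F(x)\big|.
\]
By Birkhoff's theorem, almost surely $\widehat F_{N,t}(F^{-1}(j/m))\to j/m$ for all $t\in T$ and all integers $0<j<m$. As distribution functions are nondecreasing, $\limsup_N\delta_N\le1/m$ for every $m\ge2$, so $\delta_N\to0$. The replacement changes each $Y_{h,k}$, and therefore $\widehat\nu_N(h)$, by at most $\delta_N$. Thus \eqref{lln} is preserved.
\end{proof}

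\section{Conclusions}\label{concl}

Differences of the least squares criterion depend on the data only through the empirical $F$-madogram. The theorem of \cite{AMRV} follows by writing one such difference and taking its limit. Under the same compactness and continuity assumptions, the argument applies whenever the empirical $F$-madogram is strongly consistent. Whether a given max-mixture family is identified by its madogram on $\cH$ is a separate question, raised in \cite{AMRV}, which we have not addressed.

\end{document}
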